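# Sharp Monte Carlo rates for Wasserstein gradient steps, uniformly in the regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Monte Carlo error of the method of Frogner and Poggio, which computes a regularized Wasserstein gradient step by maximizing a sampled dual objective over a class of functions. Their guarantee has order $N^{-1/2}$ in the sample size, with a constant that diverges as the regularization $\gamma$ vanishes. We prove an oracle inequality for the same stochastic program that controls the inferred density, has a fast rate, and stays bounded as $\gamma\to0$. For entropic regularization and smooth classes of low complexity on a closed manifold of dimension $d\ge2$, the rate is $\min\{\gamma^{1-d/2}/N,\,N^{-2/d}\}$ up to logarithms, and a lower bound matches it for every $\gamma\le 1$. The upper bound extends to all power regularizers, and a slower uniform bound holds for general convex ones. Finally, we show that recentring the samples on the current transport map gives the rate $1/N$, up to logarithms, in every dimension and uniformly in $\gamma$.

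## 1 Introduction

Prediction and filtering for a diffusion both require moving a probability density forward in time. Jordan, Kinderlehrer and Otto [2] showed that this can be done by implicit gradient steps for a free energy $f$ in the Wasserstein metric. With a regularizer $R$ on the transport plan, one step from a density $\nu$ is

$$
\mu_*=\operatorname*{argmin}_{\mu}\ \min_{\pi\in\Pi(\mu,\nu)}\ \iint \operatorname{dist}^2\pi+\gamma R(\pi)+\tau f(\mu). \tag{1}
$$

Frogner and Poggio [1] solve (1) without a mesh. They estimate its dual objective $D(g,h)$ from $N$ independent pairs of points, and maximize the estimate over potentials in a subset $\mathcal G$ of a reproducing kernel Hilbert space (RKHS). Their main guarantee [1, Proposition 3] says that, with probability $1-\delta$,

$$
\max_{\mathcal G\times\mathcal G}D-D(g_N,h_N)\le O\Big(HKL\sqrt{\log(1/\delta)/N}\Big). \tag{2}
$$

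Here $H$ bounds the RKHS norm, $K^2$ bounds the kernel, and $L$ is a Lipschitz constant. This constant is at least $e^{2KH/\gamma}$ for the entropic regularizer, and at least of order $1/\gamma$ for the quadratic one. The method is nevertheless run in [1] with $\gamma=10^{-6}$ and $N\approx10^4$, where (2) gives no information.

We show that small $\gamma$ is harmless, and we find the correct rate. Consider an advection-diffusion with inverse temperature $\beta$ on a closed manifold of dimension $d\ge2$, with entropic regularization and $\gamma\le\tau/\beta\le1$. Let $\mathcal G$ be a smooth finite-dimensional class or a Gaussian RKHS ball, and suppose for the moment that it contains the exact potentials. The normalized output $\mu_N$ then satisfies

$$
\mathbf E\,\mathrm{KL}(\mu_*\,|\,\mu_N)\le\frac\beta\tau\,\widetilde O\Big(\min\Big\{\frac{\gamma^{1-d/2}}N,\ N^{-2/d}\Big\}\Big), \tag{3}
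$$

where $\widetilde O$ hides logarithms of $N$ and constants independent of $\gamma,\tau,\beta$. The dependence on $(N,\gamma)$ is sharp, even for a class spanned by two functions. The loss in high dimension comes from drawing the two points of each pair independently, and a change of sampling distribution removes it.

The proof rests on one observation. The sampled objective is very large where $g(x)+h(y)$ exceeds the cost, but the output depends only on $g$. We can therefore lower $h$ in the analysis until the objective is well behaved, and pay for this with the penalty that the sample has already charged.

Section 2 gives background and related work. Section 3 introduces the error measure, and Section 4 describes the two sampling schemes. Section 5 states the results and Section 6 their limits. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Notation

$\mathcal X$ is a compact metric space with a reference probability measure of full support. Integrals and densities refer to this measure, and $|A|$ is the measure of a set $A$. The cost is $c(x,y)=\operatorname{dist}(x,y)^2$, and $\Pi(\mu,\nu)$ is the set of joint densities with marginals $\mu$ and $\nu$. A closed manifold is a smooth, compact, connected Riemannian manifold without boundary, with normalized volume. For a convex differentiable $F$ we write

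$$
\mathrm{Br}_F(t,t_*)=F(t)-F(t_*)-F'(t_*)(t-t_*).
$$

The usual factor $2$ in (1) is absorbed into $\tau$, as it is in the dual formulas of [1].

### 2.2 Free energies and regularizers

We take

$$
f(\mu)=\int w\mu+\beta^{-1}\int U(\mu),\qquad R(\pi)=\iint\bar R(\pi).
$$

The *generators* $U$ and $\bar R$ are continuous, strictly convex and superlinear on $[0,\infty)$. They are $C^1$ on $(0,\infty)$ and vanish at $0$. They enter the dual through the *penalties*

$$
\Phi(t)=\sup_{u\ge0}\Big\{tu-\frac\tau\beta U(u)\Big\},\qquad \Psi(t)=\sup_{u\ge0}\{tu-\gamma\bar R(u)\}.
$$

Each penalty is nonnegative, nondecreasing, convex and $C^1$. Its derivative takes every positive value exactly once.

A penalty is *standard* if its weight ($\tau/\beta$ or $\gamma$) is at most $1$ and its generator is $u\log u-u$ (order $a=1$) or $u^a/a$ (order $a>1$). Entropic $U$ gives the *advection-diffusion* with potential $w$, and powers give porous medium equations.

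### 2.3 Sampling error in regularized transport

**Stochastic duals.** Sampling the regularized dual goes back to Genevay, Cuturi, Peyré and Bach [3]; see also [4]. For the program of [1], we know of no guarantee stronger than (2).

**Empirical regularized transport.** A larger literature solves the transport problem between two empirical measures, using all $N^2$ pairs and unrestricted potentials [5–8]. For balanced problems on convex domains, González-Sanz, Nutz and Stromme [9] obtain fast rates for orders $a\in[1,2]$. Their bound on the bias of the entropic cost is $\gamma^{-(4d+2)}/N$. For unbalanced entropic problems, which are closest to (1), Andrade, Peyré and Poon [10] control the plan through a strong convexity constant that is exponentially small in $1/\gamma$. These bounds diverge as $\gamma\to0$. They concern a different estimator, so they neither imply ours nor follow from ours. Our use of the mass of small balls to bound the density of a plan follows [8, 9].

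**Unregularized problems.** Fast rates are known when the $c$-transform is evaluated exactly [11, 12]. Sampled constraints can be handled by kernel sums of squares when the data are very smooth [13]. Our assumption B4 is a level-set bound of the kind used for scenario programs [14]. Gallouët, Giton and Kobeissi [15] analyse stochastic semi-discrete gradient steps. The bias that entropic regularization causes in the flow is studied in [16, 17].

**Tools.** We borrow the optimization over translations from [18], one-sided truncation from [19], and the comparison of variance with excess risk from [20]. Concentrating the computation near the current plan is familiar from discrete solvers [21].

## 3 Semi-dual formulation of the error

Assume that $w$ is continuous and that $\nu$ is continuous and positive. For continuous $g,h$ put

$$
p(x)=-g(x)-\tau w(x),\qquad q(x,y)=g(x)+h(y)-c(x,y).
$$

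Decorations on $g,h$ carry over to $p,q$. The dual objective of [1] is

$$
D(g,h)=\int h\nu-\int\Phi(p)-\iint\Psi(q).
$$

The inferred density uses neither $h$ nor, once normalized, the additive constant in $g$. We maximize over both and define

$$
S(g)=\sup_{t\in\mathbb R,\ h}D(g+t,h),\qquad D_*=\sup D,\qquad \mathcal E(g)=D_*-S(g).
$$

The supremum defining $S(g)$ is attained at $(g+t_g,\,h_g-t_g)$, where

$$
\int\Phi'(p-t_g)=1,\qquad \int\Psi'\big(g(x)+h_g(y)-c(x,y)\big)\,dx=\nu(y). \tag{4}
$$

The density inferred from $g$ is $\mu_g=\Phi'(p-t_g)$. For an advection-diffusion this is $\mu_g\propto e^{-\beta(w+g/\tau)}$, the output of [1] normalized to unit mass. The function $h_g$ is used only in the analysis.

**Proposition 1 (The gap controls the density).** *$D$ has a continuous maximizer $(g_*,h_*)$. The solution of (1) is $\mu_*=\Phi'(p_*)$, with plan $\pi_*=\Psi'(q_*)$, and*

$$
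D_*-D(g,h)=\int\mathrm{Br}_\Phi(p,p_*)+\iint\mathrm{Br}_\Psi(q,q_*). \tag{5}
$$

*For an advection-diffusion, $\mathrm{KL}(\mu_*\,|\,\mu_g)\le(\beta/\tau)\,\mathcal E(g)$.*

This is standard duality, in the form needed below.

## 4 Inference via stochastic programming

### 4.1 Independent pairs

Draw $N$ independent, identically distributed triples $(x_i,y_i,\tilde y_i)$. Let $x_i$ have density $\mu_0$, let $y_i$ have density $\nu_0$, and let $(x_i,\tilde y_i)$ have a positive density $\sigma$. An unbiased estimate of $D$ is

$$
D_N(g,h)=\frac1N\sum_{i=1}^N\left[\frac{h(y_i)\nu(y_i)}{\nu_0(y_i)}-\frac{\Phi(p(x_i))}{\mu_0(x_i)}-\frac{\Psi(q(x_i,\tilde y_i))}{\sigma(x_i,\tilde y_i)}\right]. \tag{6}
$$

The program of [1] has $\tilde y_i=y_i$ and $\sigma=\mu_0\otimes\nu_0$. We write $(g_N,h_N)$ for any measurable choice of its maximizer over $\mathcal G\times\mathcal G$. The approximation error of the class is

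$$
\mathcal A=D_*-\max_{\mathcal G\times\mathcal G}D.
$$

Thus $\mathcal E(g_N)-\mathcal A$ is the left side of (2), with $S(g_N)$ in place of $D(g_N,h_N)$.

### 4.2 Recentred pairs

On a closed manifold of dimension $d$, a potential $g$ defines the map $T_gx=\exp_x(-\nabla g(x)/2)$. The second scheme samples around this map at all length scales above $N^{-1/2}$.

> **Algorithm 1 (Recentred stochastic program).**
>
> **Given** $N\ge2$ and any $g^{(0)}\in\mathcal G$. **For** $j=1,\dots,\lceil\log N\rceil$:
>
> 1. **Sample** fresh points $x_i\sim\mu_0$ and $y_i\sim\nu_0$, for $i\le N$.
> 2. **Sample** $\tilde y_i$ with density proportional to $\big(\operatorname{dist}(\cdot,T_{g^{(j-1)}}x_i)+N^{-1/2}\big)^{-d}$.
> 3. **Maximize** (6) over $\mathcal G\times\mathcal G$ to obtain $(g^{(j)},h^{(j)})$.
>
> **Return** the last potential $\hat g$ and the density $\mu_{\hat g}$.

## 5 Properties

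### 5.1 Consistency

Fix $M\ge1$ and $k\ge2$. Call a continuous function $u$ *thick* if

$$
|\{u\ge\max u-\eta\}|\ge\eta^{k/2}/M\qquad\text{for all }0<\eta\le1.
$$

We assume the following.

- **B1.** $\nu$ is continuous, $0<\nu\le M$, and $\mu_0,\nu_0\ge1/M$.
- **B2.** $w$ is continuous, and $c$, $|\tau w|$, $\Phi(0)$ and $\Psi(0)$ are at most $M$.
- **B3.** $\mathcal G$ is compact in $C(\mathcal X)$, and $\|g\|_\infty\le M$ on $\mathcal G$.
- **B4.** For all $g\in\mathcal G$ and $y\in\mathcal X$, the functions $g-c(\cdot,y)$ and $-g-\tau w$ are thick.

Assumption B4 follows from ordinary regularity, after enlarging $M$. On a closed manifold it holds with $k=\max\{d,2\}$ if $\mathcal G$ and $\tau w$ are bounded in $C^2$ (Appendix D). This covers RKHS balls of smooth kernels. On a convex body in $\mathbb R^d$ it holds with $k=2d/\alpha$ if $\mathcal G$ and $\tau w$ are uniformly $\alpha$-Hölder, $0<\alpha\le1$. Indeed, the level set then contains all points within a constant multiple of $\eta^{1/\alpha}$ of a maximizer.

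Fix $\zeta\in(0,1]$. Let $\mathcal N(\zeta)$ be the smallest size of a subset of $\mathcal G$ that is a $\zeta$-net in the uniform norm, and put

$$
\kappa_\delta=\frac{\log(20\,\mathcal N(\zeta)^2/\delta)}N,\qquad \kappa=\kappa_1 .
$$

We assume $\kappa\le1$. With $\zeta=1/N$, a finite-dimensional class has $\kappa=O(\dim\mathcal G\cdot\log N/N)$. A Gaussian RKHS ball on a compact subset of $\mathbb R^n$ has $\kappa=O(\log^{n+1}N/N)$ [23]. These are the classes used in [1].

The *scale* of a standard penalty of order $a$ and weight $\varepsilon$ is $\varepsilon^{2/(2+k(a-1))}$. Write $\lambda_\Phi,\lambda_\Psi$ for the two scales, and set

$$
\lambda=\min\{\lambda_\Phi,\lambda_\Psi\},\qquad \Delta(\kappa)=\min\big\{\lambda^{1-k/2}\kappa,\ \kappa^{2/k}\big\}.
$$

Constants $C$ depend only on $M$, $k$ and, in statements about standard penalties, their orders. In particular they do not depend on $\gamma,\tau,\beta$ or $N$.

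**Proposition 2 (Fast rate, uniform in the regularization).** *Assume B1–B4, and let both penalties be standard.*

*(a) With $\Delta=\Delta(\kappa)$,*

$$
\mathbf E\,\mathcal E(g_N)\le\mathcal A+C\big(\sqrt{\mathcal A\Delta}+\Delta+\zeta\big).
$$

*(b) Let $\delta\in(0,1)$, $\kappa_\delta\le1$ and $\Delta=\Delta(\kappa_\delta)$. If $g_*+\Delta$ and $h_*-2\Delta$ belong to $\mathcal G$, then $\mathcal E(g_N)\le C(\Delta+\zeta)$ with probability at least $1-\delta$.*

Together with Proposition 1, this gives (3). If $k=2$, then $\Delta=\kappa$ for every $\gamma$. This case includes closed surfaces, and Lipschitz classes on an interval, as in the filtering experiment of [1].

The next result drops the restriction to standard penalties in part (a), and the use of covering numbers in part (b).

**Proposition 3 (General regularizers and kernels).** *Assume B1–B4.*

*(a) For arbitrary generators $U$ and $\bar R$,*

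$$
\mathbf E\,\mathcal E(g_N)\le\mathcal A+C\big(\zeta+\omega_k(\kappa)\big),\qquad
\omega_k(\kappa)=\begin{cases}\kappa^{1/2},&k<4,\\ (\kappa\log(e/\kappa))^{1/2},&k=4,\\ \kappa^{2/k},&k>4.\end{cases}
$$

*(b) Let the penalties be standard, and let $\mathcal G$ lie in the ball of radius $H$ of an RKHS whose kernel is bounded by $K^2$. Then $\mathbf E\,\mathcal E(g_N)\le\mathcal A+CHK\lambda^{-k/2}N^{-1/2}$.*

### 5.2 Sharpness

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $k=d\ge2$. Take $U$ entropic, $w=0$, $\tau=\beta=1$ and $\nu=\mu_0=\nu_0=1$. Let $\phi(x)$ be the cosine of $2\pi$ times the first coordinate of $x$.

**Proposition 4 (Lower bounds).** *In this setting there are constants $C,N_0$, depending only on $d$, such that the following hold for all $N\ge N_0$ and $\gamma\in(0,1]$.*

*(a) Let $\bar R$ have order $1$ or $2$, and let $\mathcal G=\{\alpha+b\phi:\ |\alpha|\le d+6,\ |b|\le1\}$. Then $\mathcal A=0$ and*

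$$
\mathbf E\,\mathcal E(g_N)\ge\mathbf E\,\mathrm{KL}(\mu_*\,|\,\mu_{g_N})\ge\Delta(1/N)/C .
$$

*(b) Let $\bar R$ be entropic, and let $\mathcal G$ consist of the constants in $[-d-6,d+6]$. With probability at least $1/2$,*

$$
\max_{\mathcal G\times\mathcal G}D-D(g_N,h_N)\ge C^{-1}\gamma^{1+d/2}\exp\Big(\frac{N^{-2/d}}{8\gamma}\Big)-C .
$$

Part (a) matches Proposition 2 within a factor $\log N$, for all $\gamma$ at once. Part (b) shows that the change of error measure is necessary: the left side of (2) admits no bound that is polynomial in $1/\gamma$.

### 5.3 A parametric rate in every dimension

**Proposition 5 (Recentred sampling).** *Let $\mathcal X$ be a closed manifold of dimension $d\ge2$. Assume B1–B4 with $k=d$, and let both penalties be standard. Suppose that $\mathcal G$ and $\tau w$ are bounded by $M$ in $C^2$, and that $\mu_*\ge1/M$. Then Algorithm 1 satisfies*

$$
\mathbf E\,\mathcal E(\hat g)\le2\mathcal A+C\Big(\zeta+\kappa\big(\log N+\lambda_\Phi^{1-d/2}\big)\Big),
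$$

*where $C$ may also depend on the manifold.*

The sampling term does not involve $\gamma$. For fixed $\tau/\beta$ and the classes above it is $\widetilde O(1/N)$, whereas independent pairs give only $N^{-2/d}$ for small $\gamma$. For an advection-diffusion, the lower bound on $\mu_*$ follows from one on $\nu$. Appendix D shows that $\mu_*\ge C^{-1}e^{-\beta\operatorname{osc}w}\min\nu$, where $\operatorname{osc}w=\max w-\min w$ and $C$ depends only on the manifold.

### 5.4 The unregularized step, and several steps

**Proposition 6 (Regularization bias and error propagation).** *Assume B1–B4, let both penalties be standard, and let $U$ be entropic.*

*(a) If $\mu^0$ minimizes $\mathcal W_2^2(\cdot,\nu)+\tau f$, then for every $g\in\mathcal G$,*

$$
\frac\tau\beta\mathrm{KL}(\mu^0\,|\,\mu_g)\le\mathcal E(g)+C\lambda_\Psi\log(e/\lambda_\Psi).
$$

*(b) The map $\nu\mapsto\mu_*$ is nonexpansive in $L^1$. Hence $n$ successive approximate steps with gaps $\mathcal E_1,\dots,\mathcal E_n$ end within $L^1$ distance $\sum_j(2\beta\mathcal E_j/\tau)^{1/2}$ of $n$ exact steps of (1).*

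Since our sampling bounds are uniform in $\gamma$, part (a) transfers them to the unregularized step by taking $\gamma$ small. Part (b) is a regularized form of the contraction principle of [22]. Thickness gives $\mu_g\le eM(\beta/\tau)^{k/2}$ whatever the input, so B1 persists along the iteration with a constant independent of $\gamma$.

### 5.5 Computational complexity

Propositions 2 and 3 require no change to the program of [1]. Algorithm 1 solves $\lceil\log N\rceil$ programs of the same size, each concave when $\mathcal G$ is convex. Each round also evaluates $N$ gradients. On a flat torus, $T_gx=x-\nabla g(x)/2$ and $\tilde y_i-T_gx_i$ has one fixed distribution. No $c$-transform is computed.

## 6 Discussion

The results need the regularity assumption B4, which (2) does not. The bounds with an approximation error hold in expectation, and the high-probability bound is for well-specified classes. Constants may grow exponentially with the dimension. The lower bound concerns the program of [1] on the torus at fixed $\tau/\beta$. We do not claim that the dependence on $\tau$, or the exponent on domains with boundary, is optimal. The error of the time discretization is not treated here.

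## References

[1] C. Frogner and T. Poggio. Approximate inference with Wasserstein gradient flows. arXiv:1806.04542, 2018; AISTATS, 2020.

[2] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[3] A. Genevay, M. Cuturi, G. Peyré and F. Bach. Stochastic optimization for large-scale optimal transport. NIPS, 2016.

[4] V. Seguy, B. B. Damodaran, R. Flamary, N. Courty, A. Rolet and M. Blondel. Large-scale optimal transport and mapping estimation. arXiv:1711.02283.

[5] A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.

[6] G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. NeurIPS, 2019.

[7] P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.

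[8] A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. Preprint, 2023.

[9] A. González-Sanz, M. Nutz and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

[10] F. Andrade, G. Peyré and C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987.

[11] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.

[12] A. Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143.

[13] A. Vacher, B. Muzellec, A. Rudi, F. Bach and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. arXiv:2101.05380.

[14] P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control*, 2015.

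[15] T. O. Gallouët, Q. Giton and Z. Kobeissi. Iterating semi-discrete JKO steps by stochastic approximation. arXiv:2612.26235.

[16] G. Carlier, V. Duval, G. Peyré and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. arXiv:1512.02783.

[17] A. Baradat and S. Cherf. A convergence rate for the entropic JKO scheme. arXiv:2604.08283.

[18] T. Séjourné, F.-X. Vialard and G. Peyré. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank–Wolfe. AISTATS, 2022.

[19] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[20] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[21] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 2019.

[22] M. Jacobs, I. Kim and J. Tong. The $L^1$-contraction principle in optimal transport. *Ann. Sc. Norm. Super. Pisa*, 2022.

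[23] D.-X. Zhou. The covering number in learning theory. *J. Complexity*, 2002.

[24] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[25] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Duality

**Proof of Proposition 1.** We have

$$
D(g+t,h-t)=\Big[-t-\int\Phi(p-t)\Big]+\int\Big[h(y)\nu(y)-\int\Psi(q)\,dx\Big]dy .
$$

The brackets are concave in $t$ and in $h(y)$, and (4) gives their critical points. The left sides of (4) are continuous, strictly monotone where positive, and take all positive values. So $t_g$ and $h_g$ exist and are unique, and $h_g$ is continuous.

$S$ is unchanged by adding a constant to $g$. If $\|g-\tilde g\|_\infty\le\eta$, monotonicity of the penalties gives $D(\tilde g+t+\eta,h-2\eta)\ge D(g+t,h)-2\eta$. Hence

$$
|S(g)-S(\tilde g)|\le2\|g-\tilde g\|_\infty. \tag{7}
$$

Given $h$, let $g(x)$ be the smallest zero of

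$$
G_x(t)=\int\Psi'(t+h(y)-c(x,y))\,dy-\Phi'(-t-\tau w(x)).
$$

This function is continuous and nondecreasing, and tends to $\pm\infty$ as $t\to\pm\infty$. The resulting $g$ maximizes $D(\cdot,h)$. Put

$$
\eta(x,x')=\max\{\tau|w(x)-w(x')|,\ \|c(x,\cdot)-c(x',\cdot)\|_\infty\}.
$$

Then $G_{x'}(t+\eta(x,x'))\ge G_x(t)$, so $|g(x)-g(x')|\le\eta(x,x')$. It therefore suffices to maximize $S$ over functions with this modulus of continuity, modulo constants. By (7) and Arzelà–Ascoli a maximizer exists, and (4) turns it into a maximizer $(g_*,h_*)$ of $D$. We fix this choice. Under B2 it satisfies $\operatorname{osc}g_*\le2M$.

The first-order conditions say that $\pi_*=\Psi'(q_*)$ has marginals $\mu_*=\Phi'(p_*)$ and $\nu$. Expanding the Bregman terms now gives (5). The Fenchel–Young inequalities

$$
\gamma\bar R(\pi)\ge\pi q-\Psi(q),\qquad (\tau/\beta)U(\mu)\ge\mu p-\Phi(p)
$$

show that every primal value is at least every dual value. Equality holds at the starred functions, so $\mu_*$ solves (1) with value $D_*$. It is unique by strict convexity.

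For entropic $U$, the first term of (5) at $(g+t_g,h_g-t_g)$ equals $(\tau/\beta)\mathrm{KL}(\mu_*|\mu_g)$. ∎

## Appendix B. Consistency

### B.1 Lowering a potential

The first lemma lowers a potential until the density it induces has mass at most $2M$. The function $J$ is a controlled part of the penalty saved by doing so.

**Lemma 1.** *Let $F$ be a penalty with $F(0)\le M$, and let $u$ be thick with $|u|\le7M$. Let $m\ge0$ be the least number with $\int F'(u-m)\le2M$, and put $u^\flat=u-m$. Then $m\le C$, and there is a function $J$ with the following properties.*

*(a) We have $0\le J\le F(u)-F(u^\flat)$ and $\int J=2Mm$. Also $J\le mF'(u^\flat)$ wherever $u<\max u-m/2$.*

*(b) If $k>2$, then for $\varphi\in\{F(u^\flat),J\}$ and $0<\eta\le1$,*

$$
\int(\varphi-C\eta^{1-k/2})_+\le2M\eta .
$$

*(c) If $F$ is standard with scale $\lambda_F$, then $J\le C\max\{m,\lambda_F\}^{1-k/2}$. Moreover, every thick $v$ with $\int F'(v)\le2M$ satisfies, for all $\eta\ge0$,*

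$$
F(\max v-\eta)+\lambda_F F'(\max v-\eta)\le C\lambda_F^{1-k/2}e^{-\eta/\lambda_F}. \tag{8}
$$

**Proof.** Since $F'(-1)\le F(0)-F(-1)\le M$, we have $m\le7M+1$. For any thick $v$ with $\int F'(v)\le2M$, integrating over a level set gives

$$
F'(\max v-\eta)\le2M^2\eta^{-k/2},\qquad0<\eta\le1. \tag{9}
$$

Write $\bar u=\max u^\flat$.

(a) If $m=0$, take $J=0$. Otherwise $\int F'(u^\flat)=2M$. The set $A=\{u\ge\max u-m/2\}$ has measure at least $m^{k/2}/C$.

If $F'(\bar u)|A|\le4M$, take $J=mF'(u^\flat)$. Convexity gives $J\le F(u)-F(u^\flat)$.

If $F'(\bar u)|A|>4M$, take $J=2Mm\mathbf 1_A/|A|$. On $A$ we have $u\ge\bar u+m/2$, so

$$
F(u)-F(u^\flat)\ge F(\bar u+m/2)-F(\bar u)\ge mF'(\bar u)/2\ge J .
$$

In both cases (a) holds, and

$$
J\le\min\{mF'(\bar u),\ Cm^{1-k/2}\}. \tag{10}
$$

(b) By (9), $F(\bar u-1)\le F(0)+(\bar u-1)_+F'(\bar u-1)\le C$. Integrating (9) then gives $F(\bar u-\eta)\le C\eta^{1-k/2}$. Convexity gives $(F(u^\flat)-F(\bar u-\eta))_+\le\eta F'(u^\flat)$, which proves the claim for $F(u^\flat)$. For $J$, use (10) if $m\ge\eta$, and $\int J\le2M\eta$ otherwise.

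(c) Apply (9) with $\eta=\lambda_F$. For order $1$ we have $F'(t)=e^{t/\lambda_F}$ and $F=\lambda_FF'$, and (8) follows. For order $a>1$,

$$
F'(t)=\lambda_F^{-k/2}(t_+/\lambda_F)^{1/(a-1)},\qquad F(t)\le t_+F'(t).
$$

So $\max v\le C\lambda_F$. The left side of (8) is then at most $C\lambda_F^{1-k/2}$, and it vanishes for $\eta\ge C\lambda_F$. This proves (8). The bound on $J$ follows from (8) and (10). ∎

### B.2 Curvature

Let $\chi(t)=\min\{t^2,|t|\}$. Note that $\chi(t_1+t_2)\le4\chi(t_1)+4\chi(t_2)$.

**Lemma 2.** *Let $F$ be standard, $t\in\mathbb R$ and $t_*\le C_0$. Then, with $C$ depending on $C_0$ and the order,*

$$
\big(\sqrt{F(t)}-\sqrt{F(t_*)}\big)^2+F'(t_*)\,\chi(t-t_*)\le C\,\mathrm{Br}_F(t,t_*).
$$

**Proof.** For order $1$ and weight $\varepsilon\le1$, put $z=(t-t_*)/\varepsilon$. Then $\mathrm{Br}_F=F(t_*)(e^z-1-z)$. The last factor is at least $(e^{z/2}-1)^2$ and at least $\chi(z)/C$. Finally, $F(t_*)=\varepsilon F'(t_*)$ and $\varepsilon\chi(z)\ge\chi(t-t_*)$.

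For order $a>1$, $F$ is a multiple of $t_+^b$ with $b=a/(a-1)$. If $t_*\le0$, then $F(t_*)=F'(t_*)=0$ and the claim is immediate. Otherwise put $z=t/t_*$, so that

$$
\mathrm{Br}_F=F(t_*)\big(z_+^b-1-b(z-1)\big).
$$

The last factor is positive for $z\ne1$. It has order $(z-1)^2$ near $1$, order $z^b$ at $+\infty$, and order $|z|$ at $-\infty$. So it dominates a constant multiple of $(z_+^{b/2}-1)^2+\chi(z-1)$. Finally, $F(t_*)=t_*F'(t_*)/b$ and $t_*\chi(z-1)\ge\chi(t-t_*)/\max\{1,C_0\}$. ∎

For standard penalties, the optimal potentials satisfy

$$
|p_*|\le C,\qquad |g_*|\le C,\qquad q_*\le C,\qquad \nu|h_*|\le C. \tag{11}
$$

Indeed, $\operatorname{osc}p_*\le4M$ and $\operatorname{osc}q_*(\cdot,y)\le3M$. The marginal conditions therefore place $p_*$ within $4M$ of $(\tau/\beta)U'(1)$, and $q_*(\cdot,y)$ within $3M$ of $\gamma\bar R'(\nu(y))$. On $(0,M]$, the function $\bar R'(u)$ is bounded above and $u\bar R'(u)$ is bounded.

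### B.3 A one-sided deviation bound

In this subsection $\sigma$ is arbitrary. For a function $\varphi$ of $x$, of $y$, or of $(x,y)$, let $s$ denote $\mu_0$, $\nu_0$ or $\sigma$, respectively. Let $\hat I\varphi$ be the sample mean of $\varphi/s$, as in (6), and let $I\varphi$ be the integral of $\varphi$.

If $|\varphi|\le Bs$, Bernstein's inequality gives, with probability at least $1-2e^{-N\kappa_\delta}$,

$$
|(\hat I-I)\varphi|\le\big(2\kappa_\delta\, I(\varphi^2/s)\big)^{1/2}+2B\kappa_\delta. \tag{12}
$$

If also $\varphi\ge0$, the right side is at most $\frac13I\varphi+4B\kappa_\delta$.

**The net.** Given $(g,h)\in\mathcal G\times\mathcal G$, choose net points $\tilde g,\tilde h$ within $\zeta$ of them. The associated *net pair* is $(g^\circ,h^\circ)=(\tilde g+\zeta,\tilde h-3\zeta)$. There are at most $\mathcal N(\zeta)^2$ net pairs. Since $p^\circ\le p$ and $q^\circ\le q$, monotonicity and (7) give

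$$
D_N(g,h)\le D_N(g^\circ,h^\circ)+4M^2\zeta,\qquad|\mathcal E(g)-\mathcal E(g^\circ)|\le2\zeta. \tag{13}
$$

No Lipschitz constant of a penalty enters here.

**The lowered pair.** Now let $(g,h)$ be a net pair. Apply Lemma 1 to $(\Phi,p)$, obtaining a shift $t$ and a function $J_\Phi$. For each $y$, apply it to $(\Psi,q(\cdot,y))$, obtaining a shift $m(y)$ and a function $J_\Psi(\cdot,y)$. The function $m$ is continuous, by the argument used for $h_g$, and $J_\Psi$ is jointly measurable by construction. Put

$$
g^\flat=g+t,\qquad h^\flat=h-t-m,\qquad\text{so that}\qquad p^\flat=p-t,\qquad q^\flat=q-m .
$$

Fix $B\ge1$ and write $[\varphi]=\min\{\varphi,Bs\}$. Define

$$
\mathrm{Tail}(g,h)=\sum_{\varphi\in\{\Phi(p^\flat),\,J_\Phi,\,\Psi(q^\flat),\,J_\Psi\}}I(\varphi-Bs)_+ .
$$

For any continuous pair, define the centred random variable

$$
Z(g,h)=(\hat I-I)(h\nu)-(\hat I-I)[\Phi(p)]-(\hat I-I)[\Psi(q)],
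$$

and put $Z_*=Z(g_*,h_*)$.

**Lemma 3.** *Assume B1–B4. With probability at least $1-\delta$, every net pair satisfies*

$$
D_N(g,h)\le D(g^\flat,h^\flat)+Z(g^\flat,h^\flat)+\mathrm{Tail}(g,h)+CB\kappa_\delta, \tag{14}
$$

$$
Z(g^\flat,h^\flat)\le C\kappa_\delta^{1/2}\Big(1+I\big([\Phi(p^\flat)]^2/\mu_0\big)+I\big([\Psi(q^\flat)]^2/\sigma\big)\Big)^{1/2}+CB\kappa_\delta . \tag{15}
$$

*If the penalties are standard, then on the same event, for all $(g,h)\in\mathcal G\times\mathcal G$ and $0<\epsilon\le1/2$,*

$$
(1-\epsilon)\mathcal E(g)\le D_*+Z_*-D_N(g,h)+\mathrm{Tail}(g^\circ,h^\circ)+C\zeta+CB\kappa_\delta/\epsilon . \tag{16}
$$

**Proof.** We apply (12) to at most nine functions for each net pair. By the definition of $\kappa_\delta$, all these bounds hold together with probability at least $1-\delta$.

Lemma 1(a) gives

$$
D_N(g,h)\le D_N(g^\flat,h^\flat)+\hat I\big((t+m)\nu\big)-\hat I[J_\Phi]-\hat I[J_\Psi].
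$$

Let $A=M(t+\int m)$. Then $I((t+m)\nu)\le A$, while $IJ_\Phi+IJ_\Psi=2A$. Also $(t+m)\nu\le C\nu_0$. By the form of (12) for nonnegative functions, the last three terms of the display sum to at most

$$
\tfrac43A-\tfrac23\Big(2A-I(J_\Phi-B\mu_0)_+-I(J_\Psi-B\sigma)_+\Big)+CB\kappa_\delta .
$$

The terms in $A$ cancel. Truncating the penalties can only increase $D_N$, so

$$
D_N(g^\flat,h^\flat)\le D(g^\flat,h^\flat)+Z(g^\flat,h^\flat)+I(\Phi(p^\flat)-B\mu_0)_++I(\Psi(q^\flat)-B\sigma)_+ .
$$

This proves (14). Applying (12) to the three terms of $Z$, with $|h^\flat|\le C$, proves (15).

Now let the penalties be standard, and put $G=D_*-D(g^\flat,h^\flat)$. We bound the second moments of the three terms of $Z(g^\flat,h^\flat)-Z_*$. For nonnegative $\varphi,\varphi_*$,

$$
([\varphi]-[\varphi_*])^2/s\le4B(\sqrt\varphi-\sqrt{\varphi_*})^2 .
$$

By Lemma 2, (11) and (5), the two penalty terms thus have second moments at most $CBG$.

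For the linear term let $v=h^\flat-h_*$. By (11), $\nu|v|\le C$, so $(v\nu)^2/\nu_0\le C\nu\chi(v)$. We have $v=(q^\flat-q_*)+(p^\flat-p_*)$, and $\pi_*$ has marginals $\mu_*$ and $\nu$. Hence Lemma 2 and (5) give

$$
\int\nu\chi(v)\le4\iint\pi_*\chi(q^\flat-q_*)+4\int\mu_*\chi(p^\flat-p_*)\le CG .
$$

Therefore (12) yields

$$
Z(g^\flat,h^\flat)-Z_*\le C\sqrt{B\kappa_\delta G}+CB\kappa_\delta\le\epsilon G+CB\kappa_\delta/\epsilon .
$$

Insert this in (14), use $G\ge\mathcal E(g)$, and pass from net pairs to all pairs by (13). This proves (16). ∎

For fixed $B$ and $\epsilon$ we can integrate (16) over $\delta$, because $\kappa_\delta\le\kappa(1+\log(1/\delta))$. We have $\mathbf EZ_*=0$, and $\mathbf E\max D_N\ge\max D$, with both maxima over $\mathcal G\times\mathcal G$. So a maximizer $(g,h)$ of (6) satisfies

$$
(1-\epsilon)\,\mathbf E\,\mathcal E(g)\le\mathcal A+\mathbf E\,\mathrm{Tail}(g^\circ,h^\circ)+C\zeta+CB\kappa/\epsilon . \tag{17}
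$$

### B.4 Independent pairs

Here all three sampling densities are at least $M^{-2}$.

**Proof of Proposition 2.** (a) Put $\bar\lambda=\max\{\lambda,\kappa^{2/k}\}$ and $B=C_1\bar\lambda^{1-k/2}$, with $C_1$ a large constant. Then $B\kappa=C_1\Delta$.

If $\bar\lambda=\lambda$ or $k=2$, Lemma 1(c) shows that $\mathrm{Tail}=0$ for every net pair. Otherwise $\bar\lambda=\Delta$, and Lemma 1(b) with $\eta=\bar\lambda$ gives $\mathrm{Tail}\le8M\Delta$. In either case (17) gives

$$
\mathbf E\,\mathcal E(g_N)\le(1+2\epsilon)\mathcal A+C\zeta+C\Delta/\epsilon .
$$

Choose $\epsilon=\min\{1/2,\sqrt{\Delta/\mathcal A}\}$, with $\epsilon=1/2$ if $\mathcal A=0$.

(b) Define $\bar\lambda$ and $B$ with $\kappa_\delta$ in place of $\kappa$, so that again $\mathrm{Tail}\le8M\Delta$. Since $g_*+\Delta\in\mathcal G$, the functions $p_*$ and $q_*(\cdot,y)$ are thick, and (8) applies to them. For either penalty,

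$$
\lambda_F^{1-k/2}e^{-\Delta/\lambda_F}\le C\bar\lambda^{1-k/2}.
$$

This is clear if $\bar\lambda=\lambda$. Otherwise $\Delta=\bar\lambda$, and it follows from the boundedness of $z^{k/2-1}e^{-z}$ on $(0,\infty)$.

For $C_1$ large we conclude that $\Phi(p_*-\Delta)\le[\Phi(p_*)]$ and $\Psi(q_*-\Delta)\le[\Psi(q_*)]$. Hence

$$
\begin{aligned}
D_*+Z_*&\le\hat I(h_*\nu)-\hat I[\Phi(p_*)]-\hat I[\Psi(q_*)]\\
&\le D_N(g_*+\Delta,h_*-2\Delta)+2M^2\Delta\\
&\le D_N(g_N,h_N)+2M^2\Delta .
\end{aligned}
$$

Now use (16) with $\epsilon=1/2$. ∎

**Proof of Proposition 3.** (a) Increasing $k$ weakens B4, and $\omega_k$ is the same for all $k<4$. So we may assume $k\ge3$. Take $B=C_1\kappa^{2/k-1}$ with $C_1$ large. Lemma 1(b) gives $\mathrm{Tail}\le C\kappa^{2/k}$. For $\varphi\in\{\Phi(p^\flat),\Psi(q^\flat)\}$, it also gives

$$
I(\varphi-b)_+\le C(1+b)^{-2/(k-2)}\qquad\text{for all }b\ge0 .
$$

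Pointwise,

$$
[\varphi]^2/s\le M^2\varphi\min\{\varphi,B\}\le2M^2\int_0^B(\varphi-b)_+\,db .
$$

So $I([\varphi]^2/s)$ is at most $C$ for $k<4$, at most $C\log(e/\kappa)$ for $k=4$, and at most $C\kappa^{4/k-1}$ for $k>4$.

Combine (13)–(15) with $D(g^\flat,h^\flat)\le S(g)$. With probability at least $1-\delta$,

$$
D_N(g_N,h_N)\le S(g_N)+C\zeta+C\big(1+\log(1/\delta)\big)\omega_k(\kappa).
$$

Integrate over $\delta$ and use $\mathbf E\max D_N\ge\max D$.

(b) Restrict the suprema defining $\Phi$ and $\Psi$ to $0\le u\le L$, where $L=C_1\lambda^{-k/2}$. The new penalties are $L$-Lipschitz and no larger than the old ones. They have the same value and derivative wherever the old derivative is at most $L$. Call the resulting objectives $D^L$ and $D_N^L$, so that $D_N\le D_N^L$.

For $C_1$ large, (8) shows that the integrands in (4) are at most $L$ for every $g\in\mathcal G$. Thus $t_g$ and $h_g$ remain optimal for $D^L$, and $D^L(g,h)\le S(g)$.

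The Rademacher complexity of the RKHS ball is at most $HK/\sqrt N$. Symmetrization and the contraction inequality, applied to each of the three terms, give

$$
\mathbf E\sup_{\mathcal G\times\mathcal G}(D_N^L-D^L)\le CLHK/\sqrt N .
$$

Hence $\max_{\mathcal G\times\mathcal G} D\le\mathbf E D_N(g_N,h_N)\le\mathbf ES(g_N)+CLHK/\sqrt N$. ∎

## Appendix C. Sharpness

**Proof of Proposition 4(a).** Let $z\in[-\frac12,\frac12)^d$ represent $x-y$, so that $c=|z|^2$. The variables $y$ and $z$ are independent and uniform. Put $\xi=\phi(x)-\phi(y)$, so that $|\xi|\le2\pi|z|$. Write $P_N$ for the sample mean.

Here $\lambda=\lambda_\Psi$. The optimal potentials are $g_*=0$ and a constant $h_*\in[0,1+d/4]$. Hence $\mathcal A=0$ and $\mu_*=1$. Parametrize

$$
g=\alpha+b\phi,\qquad h=h_*-\alpha+a_0+(a_1-b)\phi,
$$

so that $q=q_*+a_0+a_1\phi(y)+b\xi$.

For fixed coefficients of $\phi$ in $[-1,1]$, the optimal constant terms solve $P_Ne^{-g}=1$ and $P_N\Psi'(q)=1$. They are at most $4+d/4$ in absolute value, so their constraints are inactive. Eliminating $\alpha$, we find that $(a_0,a_1,b)$ minimizes the convex function

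$$
Q=P_N\Psi(q)-a_0-a_1P_N\phi(y)+\Lambda(b),\qquad \Lambda(b)=\log P_Ne^{-b\phi(x)}+bP_N\phi(y),
$$

subject to $|b|\le1$ and $|a_1-b|\le1$. Note that $\Lambda'(0)=-P_N\xi$ and $0\le\Lambda''\le1$. Also

$$
\mathrm{KL}(\mu_*|\mu_g)=\log\int e^{-b\phi}\ge\log(1+b^2/4)\ge b^2/5 .
$$

It suffices to show that every sequence $(N,\gamma)$ with $N\to\infty$ has a subsequence along which $\mathbf Eb^2/\Delta(1/N)$ is bounded away from zero. Put $r=\sqrt\lambda$ and $n=Nr^d$. Passing to a subsequence, either $n\to\infty$ or $n$ stays bounded.

**Case 1: $n\to\infty$.** Let $v=z/r$, which ranges over the cube $\Omega_r$ of side $1/r$ centred at $0$. Let $\psi(t)=e^t$ for order $1$ and $\psi(t)=t_+^2/2$ for order $2$. There is a number $t_0$ such that

$$
\Psi(q_*+\lambda t)=\lambda r^{-d}\,\psi(t_0-|v|^2+t),\qquad\int_{\Omega_r}\psi'(t_0-|v|^2)\,dv=1 .
$$

Since $\Omega_1\subset\Omega_r\subset\mathbb R^d$, the number $t_0$ stays in a compact subset of $\{\psi'>0\}$. Pass to a subsequence along which $t_0$ and $r$ converge.

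Let $X=(1,\phi(y),\xi/r)$, so that $|X|\le C(1+|v|)$. As a function of $(y,v)$, $X$ converges locally uniformly. If $r\to0$, its last component tends to $\nabla\phi(y)\cdot v$. In all cases, the components of the limit are linearly independent on $\mathcal X\times\{|v|\le v_0\}$ for every small $v_0>0$.

Substitute $(a_0,a_1,b)=n^{-1/2}(\lambda u_0,\lambda u_1,ru_2)$. With $t_i=t_0-|v_i|^2$,

$$
\frac n\lambda\big(Q-Q(0)\big)=u\cdot\Xi+\sum_i\mathrm{Br}_\psi\Big(t_i+\frac{u\cdot X_i}{\sqrt n},\,t_i\Big)+\frac n\lambda\big(\Lambda(b)-b\Lambda'(0)\big), \tag{18}
$$

where $\Xi=\sqrt n\,P_N\big((\pi_*-1)X\big)$.

The vector $\Xi$ is centred, because $\pi_*$ has uniform marginals. Its covariance is

$$
\int_{\mathcal X}\int_{\Omega_r}\big(\psi'(t_0-|v|^2)-r^d\big)^2XX^\top\,dv\,dy .
$$

This is bounded, since $r^{2d}\int_{\Omega_r}(1+|v|^2)\,dv\le Cr^{d-2}$. So it converges along a further subsequence. The limit is positive definite, because the limiting weight is positive almost everywhere on a small ball $\{|v|\le v_0\}$. Each summand of $\Xi$ is $O(n^{-1/2})$. By Lindeberg's theorem, $\Xi$ has a nondegenerate Gaussian limit.

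Fix $u$. Each Bregman term in (18) lies between $0$ and $C_un^{-1}e^{-|v_i|^2/2}$. By dominated convergence, the mean of their sum tends to $\frac12\iint\psi''(t_0-|v|^2)(u\cdot X)^2\,dv\,dy$, evaluated at the limiting parameters. This form is positive definite. The variance of the sum is $O(1/n)$. The last term of (18) tends in probability to $u_2^2/4$, since $\Lambda''(0)\to1/2$ and $\Lambda'''$ is bounded.

Thus (18) equals $u\cdot\Xi+\frac12u^\top Vu+o_P(1)$ for each $u$, with $V$ positive definite and $\Xi$ tight. By the convexity lemma [24, Basic Corollary], the minimizers of random convex functions with such an expansion equal $-V^{-1}\Xi+o_P(1)$. These minimizers satisfy our constraints with probability tending to one. So $\sqrt n\,b/r$ has a nondegenerate Gaussian limit. Since $r^2/n=\lambda^{1-d/2}/N\ge\Delta(1/N)$, this case is proved.

**Case 2: $n\le n_0$.** Here a few close pairs determine the solution. Let $\ell=K_1N^{-1/d}$, where $K_1$ is a large constant depending on $n_0$ and $d$. Consider the event that exactly two pairs have $|z_i|\le30\ell$ and that, labelled $1$ and $2$, they satisfy

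$$
\ell\le|z_i|\le2\ell,\quad\xi_i\ge\ell\quad(i=1,2),\qquad\phi(y_1)\ge\tfrac12,\qquad\phi(y_2)\le-\tfrac12 .
$$

We have $|\nabla\phi|>4$ where $\frac12\le|\phi|\le\frac34$. So each of the two prescribed regions has measure at least $\ell^d/C$ for large $N$. The event then has probability at least

$$
N(N-1)(\ell^d/C)^2(1-C\ell^d)^{N-2},
$$

which is bounded away from zero for fixed $K_1$.

Conditionally on this event, the other pairs are independent and uniform on $\{|z|>30\ell\}$. On that set $\phi(y)$ and $\xi$ have mean zero. For $K_1$ large and then $N$ large, the following hold together with conditional probability at least $1/2$:

$$
|P_N\phi(y)|\le\frac14,\qquad|P_N\xi|\le\frac\ell{10},\qquad e^{n_0}\sum_i\Big(1+\frac{2\pi|z_i|}\ell\Big)e^{-|z_i|^2/(4\lambda)}\le\frac1{100}. \tag{19}
$$

The first two follow from Chebyshev's inequality and $N\ell^2\ge K_1^2$. The third follows from Markov's inequality. Indeed, $\ell^2/\lambda\ge K_1^2n_0^{-2/d}$, and the conditional mean of its left side is at most $Ce^{n_0}(1+n_0)e^{-\ell^2/(8\lambda)}$.

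We show that on this event every minimizer has $|b|>\ell/10$. The weights $\omega_i=\Psi'(q_i)/N$, with $q_i=q(x_i,y_i)$, sum to one. For all $i,j$,

$$
\omega_i\le e^{n_0+(q_i-q_j)/\lambda}. \tag{20}
$$

For order $1$ this follows from $\omega_j\le1$. For order $2$, $\omega_j\le1$ gives $q_j\le N\gamma\le n_0\lambda$. So the right side of (20) is at least $1$ whenever $\omega_i>0$.

Suppose that $|b|\le\ell/10$. Then $|b\xi_i|\le\ell|z_i|$, and for $j\in\{1,2\}$,

$$
q_i-q_j\le a_1\big(\phi(y_i)-\phi(y_j)\big)+7\ell^2-|z_i|^2/2 . \tag{21}
$$

If $a_1\ge100\ell^2$, then $q_i-q_1\le-|z_i|^2/4$ whenever $\phi(y_i)\le2/5$. By (19) and (20), those indices carry total weight at most $1/100$. Hence

$$
\partial_{a_1}Q=\sum_i\omega_i\phi(y_i)-P_N\phi(y)\ge0.396-0.01-0.25>0 .
$$

This is impossible, because the constraints allow $a_1$ to decrease. The same argument with $j=2$ excludes $a_1\le-100\ell^2$.

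So $|a_1|<100\ell^2$, and the minimizer is interior. For $i>2$, (21) now gives

$$
q_i-q_1\le207\ell^2-|z_i|^2/2\le-|z_i|^2/4 .
$$

By (19) and (20),

$$
\sum_i\omega_i\xi_i\ge\ell-\sum_{i>2}\omega_i(\ell+2\pi|z_i|)\ge0.99\,\ell .
$$

Since $|\Lambda'(b)|\le|P_N\xi|+|b|\le\ell/5$, we get $\partial_bQ=\sum_i\omega_i\xi_i+\Lambda'(b)>0$. This is a contradiction.

Thus $b^2\ge K_1^2N^{-2/d}/100$ with probability bounded away from zero. As $N^{-2/d}\ge\Delta(1/N)$, the proof is complete. ∎

**Proof of Proposition 4(b).** As above, the constraints are inactive, and the constant $t=g_N+h_N$ solves $P_Ne^{(t-|z|^2)/\gamma}=1$. Hence $t\ge\min_i|z_i|^2$.

With probability at least $1/2$, no $z_i$ lies in the centred cube of volume $1/(2N)$. In that case $t\ge\frac14(2N)^{-2/d}\ge N^{-2/d}/8$. Finally,

$$
\iint\Psi(t-c)\ge C^{-1}\gamma^{1+d/2}e^{t/\gamma},
$$

while the other terms of $D(g_N,h_N)$ are bounded and $\max D\ge D(0,0)\ge-2$. ∎

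## Appendix D. Recentred sampling

We use three standard facts about a closed manifold.

- A ball of radius $t\le\operatorname{diam}\mathcal X$ has measure comparable to $t^d$.
- The maps $\exp_x$ are uniformly Lipschitz on bounded sets.
- The squared distance is uniformly semiconcave [25, Chapter 10]. That is, if $y=\exp_xv$ with $|v|=\operatorname{dist}(x,y)$, then $c(\exp_x\xi,y)\le c(x,y)-2\langle v,\xi\rangle+C|\xi|^2$ for all $\xi$.

For $g$ bounded in $C^2$ and $u=g-c(\cdot,y)$, the last fact gives

$$
u(\exp_x\xi)\ge u(x)+\langle\nabla g(x)+2v,\xi\rangle-C|\xi|^2 .
$$

At a maximizer of $u$ the linear term must vanish. So $u\ge\max u-\eta$ on a ball of radius $\sqrt{\eta/C}$. The same holds for $-g-\tau w$ by Taylor's formula. This proves B4 with $k=\max\{d,2\}$.

At a general point $x$, optimize over $\xi$ and use the second fact. This gives a constant $c_0>0$ with

$$
\max u-u(x)\ge c_0\,r_g(x,y)^2,\qquad r_g(x,y):=\operatorname{dist}(y,T_gx). \tag{22}
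$$

**Proof of Proposition 5.** Condition on the previous iterate $\bar g$. Put $r=\sqrt{\lambda_\Psi}$ and

$$
B=B_0\log N+C_1\lambda_\Phi^{1-d/2},
$$

where $B_0$ is chosen below. For $C_1$ large, Lemma 1(c) makes the two $\Phi$-terms of $\mathrm{Tail}$ vanish. Fix a net pair $(g,h)$ and put $b(x)=\operatorname{dist}(T_gx,T_{\bar g}x)$.

*Step 1: an envelope.* We claim that

$$
\Psi(q^\flat)+J_\Psi\le C(r_g+r)^{2-d}. \tag{23}
$$

For $\Psi(q^\flat)$ this follows from (8) and (22). For $J_\Psi$ it follows from Lemma 1(c) if $c_0r_g^2\le m(y)$. Otherwise (22), Lemma 1(a) and (8) give

$$
J_\Psi\le m\Psi'(q^\flat)\le Cr_g^2r^{-d}e^{-c_0r_g^2/r^2}\le C(r_g+r)^{2-d}.
$$

*Step 2: the truncated mass.* The normalizing constant in Algorithm 1 is at most $C\log N$, and $r_{\bar g}\le r_g+b$. Therefore

$$
B\sigma\ge C^{-1}B_0\big(r_g+b+N^{-1/2}\big)^{-d}.
$$

The envelope (23) is at most $C(r_g+r)^{-d}$. Given $\theta\in(0,1)$, we can thus choose $B_0$ so that it exceeds $B\sigma$ only where

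$$
r_g+r\le\theta\big(b+N^{-1/2}\big).
$$

For fixed $x$ we have $\int_{\{r_g\le t\}}r_g^{2-d}\,dy\le Ct^2$. Treating the cases $b\le N^{-1/2}$ and $b>N^{-1/2}$ separately, we obtain

$$
\mathrm{Tail}(g,h)\le\frac CN+C\theta^2\int b^2\,\mathbf 1\{r\le2\theta b\}\,dx, \tag{24}
$$

with $C$ independent of $\theta$.

*Step 3: the gaps control $b$.* Let $q_g=g+h_g-c$ and $\varphi=c_0r_g^2/2$. Convexity and $\Psi\ge0$ give

$$
\pi_*\varphi\le\Psi(q_g+\varphi)+\mathrm{Br}_\Psi(q_g,q_*).
$$

By (22), $q_g+\varphi\le\max_xq_g-\varphi$. So (8) gives $\Psi(q_g+\varphi)\le Cr^{2-d}e^{-\varphi/r^2}$, whose integral in $y$ is at most $Cr^2$.

Put $E_g(x)=\int\mathrm{Br}_\Psi(q_g,q_*)\,dy$. By (5), $\int E_g\le\mathcal E(g)$. We have shown that

$$
\int\pi_*r_g^2\,dy\le C(E_g+r^2),
$$

and the same holds for $\bar g$. Since $b^2\le2r_g^2+2r_{\bar g}^2$ and $\int\pi_*\,dy=\mu_*\ge1/M$,

$$
b^2\le C(E_g+E_{\bar g}+r^2).
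$$

For small $\theta$, the last term is absorbed by the left side on $\{r\le2\theta b\}$. We can therefore fix $\theta$, and then $B_0$, so that (24) gives

$$
\mathrm{Tail}(g,h)\le\frac CN+\frac18\big(\mathcal E(g)+\mathcal E(\bar g)\big).
$$

*Step 4: recursion.* Let $e_j=\mathbf E\,\mathcal E(g^{(j)})$. Use (13), (17) with $\epsilon=1/8$, and $\kappa\ge1/N$. This gives

$$
e_j\le\tfrac43\mathcal A+\tfrac16e_{j-1}+C(\zeta+B\kappa).
$$

By (7) and (11), $e_0\le C$. Hence $e_j\le\frac85\mathcal A+C6^{-j}+C(\zeta+B\kappa)$. At $j=\lceil\log N\rceil$ we have $6^{-j}\le1/N$, which proves the claim. ∎

**The lower bound on $\mu_*$.** Let $U$ be entropic. Let $x_0$ maximize $g_*$ and let $y_0$ minimize $h_*$. The function $\varphi(t)=\Psi'(g_*(x_0)+h_*(y_0)-t^2)$ is nonincreasing for $t\ge0$. Balls of equal radius have comparable measure, so

$$
\mu_*(x_0)\ge\int\varphi(\operatorname{dist}(x_0,y))\,dy\ge\frac1C\int\varphi(\operatorname{dist}(x,y_0))\,dx\ge\frac{\nu(y_0)}C .
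$$

The function $\mu_*e^{\beta w}=e^{-\beta g_*/\tau}$ is smallest at $x_0$. This gives the bound stated in Section 5.3.

## Appendix E. Regularization bias and error propagation

**Proof of Proposition 6.** (a) Add a constant to $g$ so that $t_g=0$. Apply (8) with $\eta=0$ and use the explicit form of $\Psi'$. This gives

$$
g+h_g-c\le\eta_0:=C\lambda_\Psi\log(e/\lambda_\Psi).
$$

Hence $\mathcal W_2^2(\mu^0,\nu)\ge\int g\mu^0+\int h_g\nu-\eta_0$. Direct computation gives

$$
\tau f(\mu^0)+\int g\mu^0+\int\Phi(p)=\frac\tau\beta\mathrm{KL}(\mu^0|\mu_g).
$$

Since $\Psi\ge0$, these two relations imply

$$
\mathcal W_2^2(\mu^0,\nu)+\tau f(\mu^0)\ge\frac\tau\beta\mathrm{KL}(\mu^0|\mu_g)+S(g)-\eta_0 .
$$

Using $\pi_*$ as a competitor, the left side is at most $D_*-\gamma R(\pi_*)\le D_*+\Psi(0)\le D_*+\lambda_\Psi$. This proves (a).

(b) Index the exact solutions for two inputs by $1$ and $2$. Put $A=\{g_1<g_2\}$ and $A'=\{h_1>h_2\}$. Monotonicity of $\Psi'$ gives $\pi_1\le\pi_2$ on $A\times A'^c$, and $\pi_1\ge\pi_2$ on $A^c\times A'$. Therefore

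$$
\int_A(\mu_1-\mu_2)-\int_{A'}(\nu_1-\nu_2)=\iint_{A\times A'^c}(\pi_1-\pi_2)-\iint_{A^c\times A'}(\pi_1-\pi_2)\le0 .
$$

By monotonicity of $\Phi'$, the first integral equals $\frac12\|\mu_1-\mu_2\|_1$. The second is at most $\frac12\|\nu_1-\nu_2\|_1$. So the step is nonexpansive.

By Proposition 1 and Pinsker's inequality, the $j$th approximate step differs from the exact step with the same input by at most $(2\beta\mathcal E_j/\tau)^{1/2}$ in $L^1$. The triangle inequality and induction complete the proof. ∎
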